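\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Clos}{\mathrm{Clos}}

\begin{document}
\title{Online Rounding with Applications to\\ Nonblocking Clos and Bene\v{s} Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We round the uniform fractional routing of a multistage switching network online: every call receives one path when it arrives and is never rerouted. Each terminal carries total demand at most 1 at any time.

For a Clos network with $2k+1$ stages and arbitrary switch sizes, we give a deterministic algorithm with congestion $O(\log^2 k)$ on every sequence of arrivals and departures. The classical counting argument gives $O(k)$. In particular, the $N$-input Bene\v{s} network with $O((\log\log N)^2)$ wires per link is wide-sense nonblocking.

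Without departures we obtain congestion $(1+o(1))\ln k/\ln\ln k$. This is optimal, including the constant and even for randomized algorithms, once the middle switches are sufficiently large. For the Bene\v{s} network with unit calls and no departures, a randomized algorithm attains $O(\log\log\log N)$ with high probability on any sequence fixed in advance, and every deterministic algorithm can be forced to $\Omega(\log\log\log N/\log\log\log\log N)$.
\end{abstract}

\section{Introduction}

Circuit switching is a packing problem. Each call $x$ has a demand $d_x$ and must take one route $z$ from a set $Z$. We want to minimize the \emph{congestion} $C$ subject to
\[
\sum_{z\in Z}X_{x,z}=1\ \text{ for all }x,\qquad
\sum_{(x,z)\text{ uses }e}d_xX_{x,z}\le C\ \text{ for all links }e,\qquad X_{x,z}\in\{0,1\}.
\]
In the standard multistage networks the point $X_{x,z}=1/|Z|$ has congestion at most 1, so the whole difficulty is to round it. With $N$ inputs, independent rounding \cite{RT} gives congestion $O(\log N/\log\log N)$. The Lov\'asz Local Lemma replaces $N$ by the path length \cite{LRS}. Madan and Sen \cite{MS} combine the local lemma with a random walk, and use it to route $\Omega(N)$ calls through two butterflies with congestion $O(\log\log N/\log\log\log N)$. Their procedure needs all the calls in advance, and they ask for a fast online version.

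The question of online path selection goes back to telephone switching. Calls arrive and leave in an arbitrary order, and a call in progress may not be moved. A network is \emph{wide-sense nonblocking} if some rule for choosing paths serves every such sequence.

We consider the recursive Clos networks, which are also the unfolded form of fat-trees. Fix integers $q_1,\dots,q_k\ge2$ and $R\ge1$, and put $M_j=q_1\cdots q_j$ and $M=M_k$. The network $\Clos(q_1,\dots,q_k;R)$ has $N=RM$ inputs, $N$ outputs and $2k+1$ stages. For $k=0$ it is one $R\times R$ switch. Otherwise it consists of $q_1$ copies of $\Clos(q_2,\dots,q_k;R)$ between two columns of $q_1\times q_1$ switches, and each of these switches has one link to each copy. The Bene\v{s} network is the case $q_1=\dots=q_k=R=2$.

A call joins an input to an output and has a demand in $(0,1]$. It is a \emph{unit call} if the demand is 1. Throughout, the live calls at any terminal have total demand at most 1. Unit calls can be routed offline with congestion 1 \cite{Ben}. Online, the counting argument of Cantor \cite{Can} and of Melen and Turner \cite{MT} gives congestion $O(k)$. We know of no asymptotically better earlier deterministic bound. We show that the dependence on $k$ can be reduced exponentially, and that it cannot be removed.

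\subsection{Main results and some applications}

No algorithm below reroutes a call. The terms $o(1)$ tend to zero as $k\to\infty$, uniformly in the switch sizes.

\begin{theorem}\label{thm:dyn}
For every Clos network with $2k+1$ stages, $k\ge2$, there is a deterministic online algorithm whose congestion is at most
\[
1+128\ln(2k)\ln(32k)
\]
at all times, on every sequence of arrivals and departures.
\end{theorem}

\begin{theorem}\label{thm:arr}
Suppose there are no departures.
\begin{enumerate}
\item[(i)] For every Clos network with $2k+1$ stages there is a deterministic online algorithm with congestion at most $(1+o(1))\ln k/\ln\ln k$.
\item[(ii)] If $R\ge2M^M$, every deterministic online algorithm has congestion at least $(1-o(1))\ln k/\ln\ln k$ on some sequence of unit calls. If $R$ is sufficiently large in terms of $M$, every randomized algorithm has this congestion with probability at least $1/2$ on some fixed sequence.
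\end{enumerate}
\end{theorem}

\noindent{\bf Remark.} Both algorithms are specified by a test that takes $O(k)$ arithmetic operations, counting exponentials as operations. At least half of the routes always pass, and \emph{any} passing route may be used. Sampling therefore finds a route in $O(k)$ expected operations, and the congestion bound holds for every outcome of the coins. Both algorithms also apply to two butterflies in series (Section~\ref{sec:app}). There Theorem~\ref{thm:arr}(i) routes all calls online with congestion $(1+o(1))\ln\ln N/\ln\ln\ln N$. This answers the question of \cite{MS} for circuit switching with total demand at most 1 per terminal.

\medskip
The Bene\v{s} network has small middle switches, and there randomization achieves much lower congestion.

\begin{theorem}\label{thm:benes}
Consider unit calls without departures in the $N$-input Bene\v{s} network.
\begin{enumerate}
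\item[(i)] There is a randomized online algorithm that routes any sequence fixed in advance with congestion $O(\log\log\log N)$, with probability at least $1-1/N$.
\item[(ii)] Every deterministic online algorithm has congestion at least $(1-o(1))\ln\ln\ln N/\ln\ln\ln\ln N$ on some sequence.
\end{enumerate}
\end{theorem}

Cantor's network uses parallel copies of the whole network instead of parallel wires, and $2k+1$ copies suffice. The next result shows that the two ways of adding capacity differ exponentially.

\begin{theorem}\label{thm:planes}
Let $R\ge2(kM)^M$. If a deterministic online algorithm routes every sequence of unit calls on link-disjoint paths in $P$ parallel copies of $\Clos(q_1,\dots,q_k;R)$, then $P=\Omega(k/\log^2k)$. This holds even without departures.
\end{theorem}

Two gaps remain. With departures, the worst case over networks of $2k+1$ stages lies between order $\log k/\log\log k$ and order $\log^2k$. Also, the two parts of Theorem~\ref{thm:benes} concern different classes of algorithms, so they do not determine the optimum for either class.

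\subsection{An overview and related work}

We give each link a price exponential in its load, and accept a route whose price is below a \emph{fixed} threshold. Departures only lower prices. So if we replay the surviving calls in their order of arrival, each of them pays at most what it originally paid, and the total price stays bounded forever.

This protects a typical terminal but not every terminal. The calls near a given terminal may spend their entire allowance on the levels that hurt it. We therefore apply the same idea a second time. Each small group of terminals keeps a weight for every level, exponential in what its live calls have paid there. The two applications account for the two logarithms in Theorem~\ref{thm:dyn}.

For the lower bounds, an adversary forces a group of outputs to be routable in very many ways. A count shows that routings of small congestion are too rare for this.

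Exponential prices in online routing are due to Aspnes et al.\ \cite{AAFPW}, whose algorithm is $O(\log N)$-competitive without departures. Awerbuch et al.\ \cite{AAPW} allow departures at the cost of rerouting. In general load balancing, departures without reassignment force a polynomial loss \cite{ABK}. The closest earlier result is by Cole et al.\ \cite{Cole}. Their two-choice protocols have congestion $O(\log\log N)$ with high probability in butterfly-based networks, also with departures, for polynomially long sequences that do not depend on the coins. Theorem~\ref{thm:dyn} squares this bound but removes the randomness and both restrictions on the sequence. Theorem~\ref{thm:benes}(i) improves it exponentially for the Bene\v{s} network without departures.

Nonblocking networks of optimal size $O(N\log N)$ can be built from expanders \cite{BP,ALM}; see also \cite{FFP}. Our interest is in the Clos wiring itself. For three stages, Ferreira et al.\ \cite{Fer} prove an online lower bound of 2. Our adversary collects groups with identical histories, as in the edge-colouring lower bound of Bar-Noy, Motwani and Naor \cite{BMN}. The proof of Theorem~\ref{thm:benes}(i) uses the small-component argument of Beck \cite{Beck} and Alon \cite{Alon}, which was applied to online rounding in \cite{LLMV}.

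\section{A rounding procedure using fixed thresholds}

\subsection{The framework and some notation}

A route is a word $z\in Z=[q_1]\times\dots\times[q_k]$, where $z_j$ names the copy entered at depth $j$ of the recursion. For $1\le j\le k$ the inputs are partitioned into \emph{level-$j$ blocks} of size $M_j$, and these partitions are nested. Let $B_j(a)$ be the block containing $a$. Between stages $j$ and $j+1$, a call from $a$ with route $z$ uses the level-$j$ link
\[
e_j(a,z)=(B_j(a),z_1,\dots,z_j).
\]
The output side is described in the same way. Sections~\ref{sec:dyn} and~\ref{sec:arr} treat one side at a time and use only the following properties.

\begin{enumerate}
\item[(P1)] The partitions are nested, and level-$j$ blocks have size $M_j\ge2^j$.
\item[(P2)] Each level-$j$ block $B$ has $M_j$ links of its own. For $a\in B$ and uniform $z\in Z$, the link $e_j(a,z)$ is uniform among them.
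\end{enumerate}

Let $L(e)$ be the total demand of the live calls on $e$. The links of a block have average load at most 1, so Markov's inequality gives
\begin{equation}\label{eq:count}
\Pr_z\big[L(e_j(a,z))>8h\text{ for some }j\le h\big]\le 1/8\qquad(1\le h\le k).
\end{equation}
The case $h=k$ is the classical counting argument. We use it only for the lowest levels. We also repeatedly use $\exp(t)-1\le2t$ for $0\le t\le1$.

\subsection{The algorithm}

Put $h=\lceil\log_2k\rceil$ and $\eta=1/(128\ln 2k)$. For a call $x$ and a level $j>h$, record the price
\[
v_j(x)=\exp(\eta L(e)),
\]
where $e$ is the level-$j$ link of $x$ and $L(e)$ is its load just before $x$ is routed. This number never changes afterwards. For a level-$h$ block $H$ define
\begin{equation}\label{eq:y}
y_j(H)=\frac1{M_h}\sum_{x\text{ live at }H}d_x\,v_j(x),
\end{equation}
where the sum is over the live calls with a terminal in $H$. Let $u_j(H)=\exp(y_j(H)/64)$. Each side keeps its own copy of these quantities.

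\begin{center}
\fbox{\parbox{0.9\textwidth}{
\begin{center}Algorithm {\bf Threshold Rounding}\end{center}
A route $z$ \emph{passes at terminal $a$} if, with $H=B_h(a)$,
\begin{enumerate}
\item[(T1)] $L(e_j(a,z))\le8h$ for all $j\le h$, and
\item[(T2)] $\sum_{j>h}u_j(H)\exp\big(\eta L(e_j(a,z))\big)\le32k$.
\end{enumerate}
{\bf Arrival} of a call from $a$ to $b$: choose any route that passes at both $a$ and $b$. Record its prices and update $L$ and $y$.\\[3pt]
{\bf Departure}: subtract the contributions of the call from $L$ and $y$.
}}
\end{center}

\section{Analysis with departures}\label{sec:dyn}

In the next two lemmas we fix a moment in time and assume that every live call passed the test when it arrived.

\begin{lemma}\label{lem:u}
For every level-$h$ block $H$ we have $\sum_{j>h}u_j(H)\le2k$. Hence $y_j(H)\le64\ln 2k$ for all $j>h$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n$ be the live calls at $H$ in order of arrival. Let $y_j^{(i)}$ be the contribution of $x_1,\dots,x_i$ to \eqref{eq:y}, and put $\Phi_i=\sum_{j>h}\exp(y_j^{(i)}/64)$.

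When $x_i$ arrived, the calls $x_1,\dots,x_{i-1}$ were all live. So $y_j(H)$ was then at least $y_j^{(i-1)}$, and (T2) implies
\[
\sum_{j>h}\exp\big(y_j^{(i-1)}/64\big)\,v_j(x_i)\le32k .
\]
In particular $v_j(x_i)\le32k$. Since $M_h\ge k$, this gives $d_{x_i}v_j(x_i)/(64M_h)\le1$. Therefore
\[
\Phi_i-\Phi_{i-1}\le\frac{2d_{x_i}}{64M_h}\sum_{j>h}\exp\big(y_j^{(i-1)}/64\big)\,v_j(x_i)\le\frac{k\,d_{x_i}}{M_h}.
\]
Now $\Phi_0\le k$ and $\sum_id_{x_i}\le M_h$, so $\Phi_n\le2k$.
\end{proof}

\begin{lemma}\label{lem:price}
For every terminal $a$ and every $j>h$, we have $\E_z\exp(\eta L(e_j(a,z)))\le2$.
\end{lemma}

\begin{proof}
Let $B=B_j(a)$. Start with its $M_j$ links empty and insert the live calls at $B$ in order of arrival. When $x$ is inserted, the load on its link is at most the load that $x$ found when it actually arrived. So $x$ increases $\sum_e\exp(\eta L(e))$ by at most $2\eta d_xv_j(x)$. The block $B$ is a union of level-$h$ blocks, so Lemma~\ref{lem:u} gives
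\[
\sum_e\exp(\eta L(e))\le M_j+2\eta\sum_{H\subseteq B}M_h\,y_j(H)\le M_j(1+128\eta\ln2k)=2M_j .
\]
The claim follows from (P2).
\end{proof}

\subsection{Error bound}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Suppose all earlier calls received passing routes, and a new call arrives. By the two lemmas, the left side of (T2) has mean at most $4k$ over a uniform route. So (T2) rejects at most $1/8$ of the routes. By \eqref{eq:count}, so does (T1). Each terminal thus rejects at most $1/4$ of the routes, and at least half pass at both. By induction the algorithm never gets stuck.

On a passing route, links of level at most $h$ have load at most $8h$. Since $u_j\ge1$, links of higher level have load at most $\ln(32k)/\eta=128\ln(2k)\ln(32k)$, which is the larger of the two bounds. The new call adds at most 1, and departures do not increase any load.
\end{proof}

\section{Arrivals only}\label{sec:arr}

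Without departures we can compare prices with their current mean, which makes steeper prices affordable. Let $g(r)=\lceil\log_2(32r^2)\rceil$.

\begin{lemma}\label{lem:range}
Suppose there are no departures, and let $r\le k$ be sufficiently large. There is a test on one side that always rejects at most $1/16$ of the routes and has the following property. If all calls pass it, every link of level $g(r)<j\le r$ has load at most $(1+o(1))\ln r/\ln\ln r$, where $o(1)\to0$ as $r\to\infty$.
\end{lemma}

\begin{proof}
Put $h=g(r)$, $\mu=\ln r/\ln\ln r$ and $\theta=M_h/(32r)\ge r$. The index $j$ ranges over $h<j\le r$. For a level-$j$ block $B$, let $\psi(B)$ be the mean of $\mu^{L(e)}$ over its links. The price of route $z$ at terminal $a$ and level $j$ is now
\[
v_j=\mu^{L(e_j(a,z))}/\psi(B_j(a)),
\]
which has mean 1. Record the prices paid, define $y_j(H)$ by \eqref{eq:y}, and put $u_j(H)=\exp(\theta y_j(H))$. With $H=B_h(a)$, the test is
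\[
\max_jv_j\le32r\qquad\text{and}\qquad\sum_ju_j(H)\,v_j\le32\sum_ju_j(H).
\]
By Markov's inequality each condition rejects at most $1/32$ of the routes.

A passing call of demand $d$ has $\theta dv_j/M_h\le1$. So it multiplies $\sum_ju_j(H)$ by at most $1+64\theta d/M_h$. The total demand at $H$ is at most $M_h$. Hence $\sum_ju_j(H)\le r\exp(64\theta)$, and
\[
y_j(H)\le64+(\ln r)/\theta\le65 .
\]
By convexity $\mu^d-1\le\mu d$, so the same call multiplies $\psi(B_j(a))$ by at most $1+\mu dv_j/M_j$. For every level-$j$ block $B$ we obtain
\[
\ln\psi(B)\le\frac{\mu}{M_j}\sum_{H\subseteq B}M_h\,y_j(H)\le65\mu .
\]
A level-$j$ link on a passing route therefore has $\mu^{L(e)}\le32r\exp(65\mu)$. Its new load is at most $1+(\ln(32r)+65\mu)/\ln\mu=(1+o(1))\ln r/\ln\ln r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arr}(i)]
On each side, apply Lemma~\ref{lem:range} with $r=k$ and again with $r=g(k)$. On the remaining $h=g(g(k))=O(\log\log k)$ levels apply (T1). Each side rejects at most $1/16+1/16+1/8=1/4$ of the routes, so half of the routes pass everything. Levels above $g(k)$ have the stated load, and all other levels have load $O(\log\log k)$.
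\end{proof}

\section{The Bene\v{s} network with a fixed sequence}

We prove Theorem~\ref{thm:benes}(i). Here $N=2^{k+1}$, and we may assume that $k$ is large. We make no attempt to optimize constants. Put
\[
s=\lceil2\log_2\ln k\rceil,\qquad Q=2^s,\qquad D=4^{40}sQ .
\]
Then $s=O(\log\log\log N)$, $Q\ge\ln^2k$ and $2D\le Q^2$. Let $h$ be the least integer with $h\ge5\log_2k$ and $s\mid k-h$, and put $j_i=h+is$.

An arriving call builds its route in phases. It may be \emph{dropped} in some phase. A dropped call is still counted in all the phases that it completed, and receives its actual route in Section~\ref{sec:drop}. Thus no phase depends on a later one.

\subsection{The phases}

Phase 0 chooses $z_1,\dots,z_h$ by the deterministic algorithm of Theorem~\ref{thm:arr}(i), applied to the first $h$ levels. Its congestion is $O(\ln h/\ln\ln h)$, which is at most $s$.

Phase $i\ge1$ chooses the \emph{word} $(z_{j_{i-1}+1},\dots,z_{j_i})\in\{0,1\}^s$. On each side, a call reaches the \emph{module} determined by its level-$j_i$ block and its first $j_{i-1}$ bits. A module is a butterfly. It is fed by $Q$ entry links of level $j_{i-1}$ and has $sQ$ links of its own. Those of level $j_i$ are its exit links. Let $p_x(e)$ be the probability that a uniform word sends $x$ through the link $e$. A call $x$ is treated as follows.

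\begin{enumerate}
\item If $D$ earlier calls have reached one of its two modules, drop $x$. Otherwise \emph{admit} it. Let $f(e)$ be the sum of $p_y(e)$ over the calls $y$ admitted so far, including $x$.
\item Propose a uniform word for $x$. Call $x$ \emph{bad} if some link $e$ of its proposal is used by more than $8f(e)+20s$ of the proposals so far, including its own. If $x$ is not bad, it takes its proposal.
\item Join two admitted calls if they share a module. The \emph{cluster} of a bad call $x$ is its connected component among the bad calls that arrived no later than $x$. If the cluster has more than $Q^5$ members, drop $x$. Otherwise give $x$ a uniform word among those that pass the following test at both modules.
\end{enumerate}

For a link $e$ of a module, let $L'(e)$ be the load due to earlier calls routed in step 3. Let $f'(e)$ be the sum of $p_y(e)$ over those calls and $x$. Put $\phi(e)=\exp(L'(e)-8f'(e))$. A word passes if the sum of $\phi$ over its links in the module is at most $4\sum_ep_x(e)\phi(e)$. By Markov's inequality at least half of the words pass at both modules.

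\begin{lemma}\label{lem:load}
The phases put load $O(s)$ on every link.
\end{lemma}

\begin{proof}
After $x$ is routed in step 3, the sum of $\phi$ over the module is at most
\[
\sum_e\phi(e)\big(1+8p_x(e)\big)\le\sum_e\phi(e)\exp(8p_x(e)).
\]
The right side is the value of the sum before $x$ was counted in $f'$. So the sum never exceeds its initial value $sQ$, and $L'(e)\le8f(e)+2s$. Together with step 2, the load of $e$ is at most $16f(e)+22s$.

An exit link has $f(e)\le D/Q$, so its load is $O(s)$, with a constant independent of the phase. Hence all entry links have load $O(s)$. For any link $e$, the value $f(e)$ is at most the average load of the entry links that lead to it, which is again $O(s)$.
\end{proof}

\subsection{Few calls are dropped}

For the next two lemmas fix a phase and condition on all earlier phases, for all calls. The graph on the admitted calls is then fixed, and its degrees are less than $Q^2$. A ball of radius 2 in it has at most $Q^4$ members. Give each call an independent \emph{seed}, consisting of its proposal and an independent uniform ordering of the words. In step 3 the call takes the first passing word in this ordering.

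\begin{lemma}\label{lem:cluster}
A given call is dropped in step 3 with probability at most $\exp(-Q)$.
\end{lemma}

\begin{proof}
Fix the proposal of a call and one of its $2s$ links $e$. The number $Y$ of earlier proposals on $e$ is a sum of independent indicators with mean at most $f(e)$, so $\E\exp(Y)\le\exp(2f(e))$. Hence the call is bad with probability at most $2s\exp(1-20s)\le Q^{-20}$. Badness depends only on the proposals of the call and its neighbours. So calls at pairwise distance at least 3 are bad independently.

Suppose the cluster of $x$ has more than $Q^5$ members. Starting with $x$, repeatedly choose a member at distance exactly 3 from the set already chosen. The cluster is connected and balls of radius 2 have size at most $Q^4$, so we can choose $Q$ members. They form a connected set in the third power of the graph, whose degrees are at most $Q^6$. There are at most $(3Q^6)^Q$ such sets containing $x$, and each consists of bad calls with probability at most $Q^{-20Q}$.
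\end{proof}

\begin{lemma}\label{lem:split}
Let $S$ be a fixed set of at most $\sigma$ calls, let $\zeta$ be a word, and let $X$ be the number of calls in $S$ that receive $\zeta$. Then for every $\varepsilon>0$,
\[
\Pr[X>4\sigma/Q]\le\exp\Big(-\frac{\sigma}{9Q}\Big),\qquad
\Pr[X>(1+\varepsilon)\sigma/Q]\le\exp\Big(-\frac{\varepsilon^2\sigma}{2Q^{32}}\Big).
\]
\end{lemma}

\begin{proof}
Given the seeds of the earlier calls, a call receives $\zeta$ with probability at most $1/Q+2/Q$. The first inequality is then a Chernoff bound.

Adding a fixed word modulo 2 to every word in every seed leaves the dropped calls unchanged and adds that word to every outcome. So a call receives all words with the same probability, and $\E X\le\sigma/Q$.

Next we bound the effect of changing the seed of one call $y$. Only $y$ and its neighbours can change between bad and not bad. The word of a bad call that is not dropped is determined by its cluster and the seeds in it. Indeed, all earlier bad calls in its modules belong to the cluster, and their own clusters are subsets of it. So if any other call changes its outcome, then in one of the two executions its cluster has at most $Q^5$ members and contains a call $w$ within distance 2 of $y$. In a given execution the clusters containing $w$ are nested, so at most $Q^5$ calls have such a cluster. Thus $X$ changes by at most $Q^2+2Q^4Q^5\le Q^{10}$.

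The outcome of one call can be found by reading at most $(Q^5+1)Q^4\le Q^{10}$ seeds adaptively: explore its cluster, and stop if it exceeds $Q^5$ members. Do this for each call in $S$. The Doob martingale of $X$ along these readings has at most $\sigma Q^{10}$ steps. The unread seeds remain independent, so each step changes it by at most $Q^{10}$. Azuma's inequality gives the second bound.
\end{proof}

\begin{lemma}\label{lem:dropped}
Every call is dropped with probability at most $k^{-2}$.
\end{lemma}

\begin{proof}
Fix a call $x$, a phase $i\ge1$ and a side. Let $B$ be the level-$j_i$ block of $x$. For $0\le r<i$, let $S_r$ be the set of calls at $B$ that complete phase $r$ with the same first $j_r$ bits as $x$. If $x$ does not complete phase $r$, let $S_r$ be empty. Since $B$ contains $Q^i$ level-$h$ blocks, $|S_0|\le\sigma_0:=sQ^i$.

Let $\gamma_t=4$ for $1\le t<40$ and $\gamma_t=1+t^{-2}$ for $t\ge40$. Define $\sigma_r=\gamma_{i-r}\sigma_{r-1}/Q$ for $1\le r<i$. With $t=i-r$ we have $\sigma_{r-1}\ge sQ^{t+1}$.

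The set $S_{r-1}$ is determined before phase $r$. If $|S_{r-1}|\le\sigma_{r-1}$, apply Lemma~\ref{lem:split} to each of the $Q$ words. Use its first bound for $t<40$, and its second bound with $\varepsilon=t^{-2}$ otherwise. In both cases the bound is at most $\exp(-Q)$. So $|S_r|\le\sigma_r$, except with probability $Q\exp(-Q)$.

Consequently, except with probability $kQ\exp(-Q)$,
\[
|S_{i-1}|\le sQ\prod_{t\ge1}\gamma_t\le D ,
\]
and then this side does not drop $x$ in step 1 of phase $i$. Sum over both sides and all phases, and add the bound of Lemma~\ref{lem:cluster}. The total is at most $3k^2Q\exp(-Q)$, which is at most $k^{-2}$ because $Q\ge\ln^2k$.
\end{proof}

\subsection{Routing the dropped calls}\label{sec:drop}

\begin{proof}[Proof of Theorem~\ref{thm:benes}(i)]
A dropped call immediately receives a new route that satisfies two conditions. Its first $h$ bits must pass a second copy of the tests of Theorem~\ref{thm:arr}(i), which sees only the new routes of dropped calls. Above level $h$ it must share no link with an earlier new route. This adds at most $s$ to any load. By Lemma~\ref{lem:load}, it remains to show that such a route always exists.

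Suppose every level-$h$ block has at most $2^h/(8k)$ dropped calls. Then every level-$j$ block with $j>h$ has at most $2^j/(8k)$. So on each side the second condition excludes at most $1/8$ of the routes, while the first excludes at most $1/4$. A quarter of the routes remain.

Phase 0 is deterministic, and calls that differ in their first $h$ bits never share a module. The number of dropped calls at a level-$h$ block is therefore a sum of $2^h$ independent variables with values in $[0,s]$. Its mean is at most $2^h/k^2$ by Lemma~\ref{lem:dropped}. By Hoeffding's inequality it exceeds $2^h/(8k)$ with probability at most
\[
\exp\big(-2^h/(128k^2s^2)\big)\le\exp(-k^2).
\]
There are at most $2N$ such blocks, and $2N\exp(-k^2)\le1/N$.
\end{proof}

\section{Applications of the rounding results}\label{sec:app}

\subsection{Switching circuits}

Replace every link of the Bene\v{s} network by $C$ parallel wires, where $C$ is the bound of Theorem~\ref{thm:dyn} rounded up. Replace every switch by a crossbar on its wires. A new unit call then finds a free wire on every link of its route.

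\begin{cor}
The $N$-input Bene\v{s} network with $O((\log\log N)^2)$ wires per link is wide-sense nonblocking. It has $O(N\log N(\log\log N)^4)$ crosspoints, and a path is found in $O(\log N)$ expected operations.
\end{cor}

Cantor's network, which likewise uses no expanders, has $\Theta(N\log^2N)$ crosspoints.

\subsection{Two butterflies and the hypercube}

Let $N=2^n$. In two butterflies in series, a call from $a$ to $b$ with intermediate address $z\in\{0,1\}^n$ first visits the nodes $(z_1,\dots,z_j,a_{j+1},\dots,a_n)$ for $j=1,\dots,n$. It then visits $(b_1,\dots,b_{n-j},z_{n-j+1},\dots,z_n)$ for $j=n,\dots,1$, and finally $b$. Regard these nodes as the level-$j$ links of the two sides. Both sides satisfy (P1) and (P2) with $k=n$ and $M_j=2^j$. So the proofs of Theorems~\ref{thm:dyn} and~\ref{thm:arr}(i) bound the load of every node, and hence of every edge.

\begin{cor}
Two $N$-input butterflies in series admit deterministic online routing with congestion $O((\log\log N)^2)$. Without departures the congestion is at most $(1+o(1))\ln\ln N/\ln\ln\ln N$.
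\end{cor}

The same sequence of addresses is the two-phase route of Valiant and Brebner \cite{VB} in the $n$-cube. A directed edge of the cube corresponds to one edge in each butterfly.

\begin{cor}
Suppose each node of the $n$-cube sends and receives total demand at most 1 at any time. Then arrivals and departures can be served deterministically, without rerouting, on paths of length at most $2n$ and with congestion $O(\log^2n)$.
\end{cor}

\appendix
\section{Lower bounds on the error}

All calls here are unit calls, and none departs. A \emph{pod} is a level-$k$ block, so each side has $R$ pods of $M$ terminals.

\subsection{The adversary}

Suppose a deterministic algorithm gives each call an option from a set $\Omega$ with $|\Omega|\ge M$. The \emph{history} of an output pod is the sequence of options given to its first, second, \dots\ output. It is \emph{complete} if it has length $M$.

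\begin{lemma}\label{lem:adv}
Let $R\ge2|\Omega|^M$, and suppose the algorithm never gives the same option to more than $C$ calls from one input pod. Then some sequence of calls produces at least $\frac12(M/C)^M$ distinct complete histories.
\end{lemma}

\begin{proof}
Initially all output pods are active. In round $t=1,\dots,M$, partition the active pods by their histories. Cut each class into batches of exactly $M$ pods, and discard the at most $M-1$ pods left over. For each batch take an unused input pod, and join its $M$ inputs to the $t$-th outputs of the $M$ pods in the batch. A round uses at most $R/M$ input pods, so there are enough.

Round $t$ has at most $|\Omega|^{t-1}$ classes. In total at most $(M-1)\sum_{t=1}^M|\Omega|^{t-1}\le|\Omega|^M\le R/2$ pods are discarded.

At most $C$ pods of a batch receive the same option. So after round $t$ each class has at most $R(C/M)^t$ members. At least $R/2$ pods remain after round $M$, and the bound follows.
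\end{proof}

\subsection{Routings of small congestion are rare}

\begin{lemma}\label{lem:rare}
Let $C\ge1$ be an integer, $s=\lceil\log_2(2C+2)\rceil$ and $\rho=\frac14(2C+2)^{-(C+1)}$. Give each output of a pod an independent uniform route. The probability that all output-side links have load at most $C$ is at most $\exp(-\lfloor k/s\rfloor\rho M/(2C))$.
\end{lemma}

\begin{proof}
Expose the routes $s$ symbols at a time. Suppose the first $i$ symbols are known, and put $Q=q_{i+1}\cdots q_{i+s}\ge2C+2$. Group the calls into $M/Q$ \emph{cells} according to their level-$(i+s)$ block and their first $i$ symbols. Each cell has its own $Q$ links of level $i+s$, and each call picks one of them uniformly and independently.

If some cell has more than $CQ$ calls, an overflow is certain. Otherwise at least $M/(2CQ)$ cells have $Q/2$ or more calls, because the smaller cells hold at most $M/2$ calls in total. Let $t=\lceil Q/2\rceil\ge C+1$. Each link of such a cell has load above $C$ with probability at least
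\[
\binom{t}{C+1}Q^{-(C+1)}(1-1/Q)^{t}\ \ge\ \frac14\Big(\frac{t}{(C+1)Q}\Big)^{C+1}\ \ge\ \rho .
\]
There are at least $M/(2C)$ such links. Their loads are negatively associated \cite{DR}, so the probability that none overflows is at most the product of the individual probabilities. This is at most $\exp(-\rho M/(2C))$. Multiply over the $\lfloor k/s\rfloor$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arr}(ii)]
Suppose a deterministic algorithm always has congestion at most the integer $C$. Calls from one input pod with the same route share a level-$k$ link, so Lemma~\ref{lem:adv} applies with $\Omega=Z$. Every complete history is a routing of a pod with congestion at most $C$. Among all $M^M$ routings of a pod, such routings therefore have density at least $\frac12C^{-M}\ge(2C)^{-M}$. Lemma~\ref{lem:rare} gives
\[
\lfloor k/s\rfloor\le8C(2C+2)^{C+1}\ln(2C).
\]
Hence $\ln k\le C\ln C+O(C)$, and $C\ge(1-o(1))\ln k/\ln\ln k$.

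For randomized algorithms, let $N_0=2M^{M+1}$. Take $(N_0!)^2$ disjoint groups of pods, each with $N_0$ terminals on each side. In each group in turn, present a uniformly random permutation in a uniformly random order. Fix the coins and the calls of the earlier groups. The algorithm is then deterministic on the next group, so some sequence forces the stated congestion there. That sequence is a prefix of the random one with probability at least $(N_0!)^{-2}$. So some group has the stated congestion with probability at least $1-\exp(-1)>1/2$. By averaging, the same holds for one fixed sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:benes}(ii)]
Let $k'=\lfloor\frac12\log_2\log_2N\rfloor$ and $M'=2^{k'}$. The links of the first $k'$ levels on both sides are those of a Clos network with $2k'+1$ stages and $R=N/M'$. For large $N$ we have $R\ge2(M')^{M'}$. Apply Theorem~\ref{thm:arr}(ii) to the first $k'$ bits of the routes.
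\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planes}]
We may assume $P\le k$. Apply Lemma~\ref{lem:adv} with $\Omega=[P]\times Z$ and $C=1$. It shows that link-disjoint routings of a pod have density at least $\frac12M^M/(PM)^M\ge(2P)^{-M}$.

To bound this density from above, expose the copies first, and then the routes $s=\lceil\log_2 2P\rceil$ symbols at a time. Define $Q\ge2P$ and the cells as in Lemma~\ref{lem:rare}, separately in each copy. There are $PM/Q$ cells. If they contain $t_1,t_2,\dots$ calls, convexity gives
\[
\sum_ct_c(t_c-1)\ge M(Q/P-1)\ge MQ/(2P).
\]
So all calls pick distinct links with probability at most $\exp(-\sum_ct_c(t_c-1)/(2Q))\le\exp(-M/(4P))$. Comparing the two bounds gives $\lfloor k/s\rfloor\le4P\ln2P$, and hence $P=\Omega(k/\log^2k)$.
\end{proof}

\end{document}
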